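\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf End-to-End Training through SOFT Top-$k$ Learns Every Gaussian Multi-Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentiable top-$k$ operators allow the metric of a nearest neighbor classifier to be trained by gradient methods. We prove that such training can find the relevant features, with a sample size whose exponent is believed to be optimal among polynomial-time algorithms. Suppose that the label depends on a Gaussian input in $\RR^d$ through a subspace of fixed dimension, by an arbitrary unknown link with generative leap exponent $\ell^\star$. Projected stochastic gradient ascent through the SOFT top-$k$ operator recovers this subspace from $O(d^{\max(1,\ell^\star/2)}\log^2 d)$ samples. Ordinary nearest neighbor prediction in the learned metric is then nearly Bayes optimal. To our knowledge, this exponent was previously attained for general links only by specially designed spectral estimators. We make two changes to the usual objective: the distance is corrected by an entropic transport potential, and the minibatch shares its neighbor budget. The usual objective has spurious local maxima. On the hypercube neither change is needed, and training learns every junta in time $\widetilde O(d^{\max(2,\ell^\star)})$.
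\end{abstract}

\section{Introduction}

The accuracy of a $k$-nearest neighbor ($k$-NN) classifier depends on its metric. When the label is determined by a few directions of a high-dimensional input, Euclidean distances are dominated by the other directions. A popular remedy is to replace the top-$k$ operation by a smooth one and to train the metric end to end, so that each query retrieves templates with its own label \cite{nca,plotz,grover,xie}.

Xie et al.\ \cite{xie} built the SOFT top-$k$ operator for this purpose from entropic optimal transport. They proved that its Jacobian exists and does not vanish, and they bounded its distance from the hard operator. These results leave open whether following the gradient produces a good metric. The objective is not concave, and at initialization the neighbors carry almost no information about the label.

The standard test of feature learning is the Gaussian multi-index model. Damian, Lee and Bruna \cite{dlb} showed that its difficulty is governed by an integer $\ell^\star$, the generative leap exponent. Low-degree polynomial algorithms need about $d^{\max(1,\ell^\star/2)}$ samples, and a sequence of spectral estimators built from Hermite tensors attains this bound. The results we know for gradient training attain it only for single-index models or for restricted links (Section~\ref{sec:related}).

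In this work we show that end-to-end $k$-NN training attains it for \emph{every} link, up to a factor $\log^2d$. The algorithm uses one objective and one step size. It has no stages, and it makes no genericity assumption.

Section~\ref{sec:obj} shows that the usual objective has spurious local maxima. We remove them by adding a transport potential to the score, after which the population gradient is positive semidefinite and increases with the metric. Section~\ref{sec:impl} gives the algorithm and its main statistical property: in directions without signal, a minibatch of size $n$ has gradient noise of order $1/n$ rather than $1/\sqrt n$. Section~\ref{sec:multi} states the main theorem. Section~\ref{sec:junta} treats the hypercube, where the layer of \cite{xie} works without modification.

\noindent{\bf Notations.} We write $\|\cdot\|$ for Hilbert space norms and the operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The semidefinite order is $\preceq$. For a subspace $V$, $P_V$ is the orthogonal projector and $M[V]$ is the restriction of $P_VMP_V$ to $V$. We write $h_\alpha$ for the orthonormal Hermite polynomials, $\lambda^\alpha=\prod_a\lambda_a^{\alpha_a}$, $e_a$ for the $a$-th unit vector, and $\avg$ for an arithmetic mean. Throughout, $b=1/10$. The constants $c,C>0$ depend only on the link and may change from line to line.

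\section{The End-to-End $k$-NN Objective}\label{sec:obj}

\subsection{Problem Statement}

Let $X\sim N(0,I_d)$. We assume that the law of the label $Y$ given $X$ depends only on $P_UX$, where $U$ is an unknown subspace of dimension $r\ge1$, minimal with this property. Write $P_\perp=I-P_U$. The \emph{link} is the joint law of $Y$ and the $r$ coordinates of $P_UX$. It is unknown and stays fixed as $d$ grows.

Labels are compared by $L(y,y')=\mathbf 1\{y=y'\}$ when there are finitely many classes, and by $L(y,y')=e^{-|y-y'|}$ when they are real. In both cases $L(y,y')=\langle\phi(y),\phi(y')\rangle$ for unit vectors $\phi(y)$ in a Hilbert space, and $\mu\mapsto\int\phi\,d\mu$ is injective on finite signed measures. Put
\[
f(x)=\EE[\phi(Y)\mid X=x].
\]
Let $V\subsetneq U$ have dimension $j\ge0$. Take an orthonormal basis of $U$ whose first $j$ vectors span $V$, expand $f=\sum_\alpha f_\alpha h_\alpha$, and write $|\alpha|_{>j}=\alpha_{j+1}+\dots+\alpha_r$. Define
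\[
\ell(V)=\min\{|\alpha|_{>j}:\ |\alpha|_{>j}\ge1,\ f_\alpha\ne0\},\qquad
\ell^\star=\max_{V\subsetneq U}\ell(V),\qquad \ell=\max(2,\ell^\star).
\]
Thus $\ell(V)$ is the lowest degree at which the label reveals a new direction once $V$ is known. The number $\ell^\star$ is finite (Lemma~\ref{lem:leap}) and is the generative leap exponent of \cite{dlb}.\footnote{There the maximum is taken along the chain $V_0=\{0\}\subset V_1\subset\cdots$, where $V_{i+1}$ adds the directions revealed at degree $\ell(V_i)$. This gives the same number. If $V_i\subseteq V$ and $V_{i+1}\not\subseteq V$, the part of $f$ of degree $\ell(V_i)$ in $V_i^\perp$ is not a function of $P_Vx$, so $\ell(V)\le\ell(V_i)$.}

For scores $s_1,\dots,s_N$ and a budget $0<m<N$, the SOFT top-$m$ operator returns
\begin{equation}\label{eq:soft}
A_e=\frac{1}{1+\exp(\tau-s_e)},\qquad\text{with $\tau$ chosen so that }\sum_eA_e=m.
\end{equation}
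This is the solution of the transport problem in \cite{xie} with regularization $\epsilon$ and inputs $-\epsilon s_e/2$. Indeed, the scaling form of that solution makes $A_e/(1-A_e)$ proportional to $\exp(s_e)$. The same map appears in \cite{lml}.

A minibatch consists of $n$ queries $(X_i,Y_i)$ and $n$ templates $(X'_j,Y'_j)$, all independent. Given scores $s(X_i,X'_j)$, we maximize the label agreement
\begin{equation}\label{eq:obj}
\widehat J=\frac1{nk}\sum_{i,j}A_{ij}\,L(Y_i,Y'_j).
\end{equation}
With a \emph{per-query budget}, as in \cite{xie}, each row of $A$ is the SOFT top-$k$ of the corresponding row of scores. With a \emph{shared budget}, $A$ is the SOFT top-$nk$ of all $n^2$ scores. Our scores are built from squared distances, whereas \cite{xie} writes the unsquared distance.

\subsection{Spurious Maxima}

Templates near the origin are retrieved more often than others, an effect known as hubness \cite{hub}. It can make the objective favor discarding the only relevant feature.

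\begin{proposition}\label{prop:bad}
Let $Y=\mathbf 1\{|\langle e_1,X\rangle|\le1/2\}$. For $Q\succeq0$, let $J_0(Q)$ be the limit of $\EE\widehat J$ as $n\to\infty$, with fixed $k$, a per-query budget, and score $-\frac12(x-x')^\top Q(x-x')$. Every $Q_0\succeq0$ with $Q_0e_1=0$ is a local maximizer of $J_0$.
\end{proposition}

\begin{proof}
Put $H=Q(I+Q)^{-1}$. By Lemma~\ref{lem:soft} and the law of large numbers, the weighted templates of a query $x$ have limiting law $N(Hx,I-H)$. The first coordinates of the query and the template are therefore jointly Gaussian, with covariance $h=H_{11}$ and variances $1$ and $v=1-h+(H^2)_{11}$. Note that $(1-\|H\|)h\le1-v\le h$.

Near $(0,1)$, $J_0$ is a smooth function of $(h,v)$ that is even in $h$. Let $p(v)=\PP(|N(0,v)|\le1/2)$, so that $p(1)<1/2$ and $p'(1)<0$. At $h=0$ the function equals $1-p(1)-(1-2p(1))p(v)$, which has positive derivative in $v$. Since $h\to0$ as $Q\to Q_0$, there is $c_0>0$ with $J_0(Q)-J_0(Q_0)\le-c_0h+O(h^2)\le0$ near $Q_0$.
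\end{proof}

\subsection{Balancing by Entropic Transport}

We parameterize the metric by a symmetric matrix $0\preceq R\preceq bI$ and set
\begin{equation}\label{eq:score}
\begin{gathered}
s_R(x,x')=-\tfrac12(x-x')^\top Q(x-x')+\psi(x)+\psi(x'),\\
Q=R(I-R^2)^{-1},\qquad \psi(x)=\tfrac12x^\top R(I+R)^{-1}x.
\end{gathered}
\end{equation}
The function $K=\det(I-R^2)^{-1/2}\exp(s_R)$ is the Mehler kernel. It is the density of two standard Gaussian vectors with cross-covariance $R$, relative to two independent ones. In particular,
\begin{equation}\label{eq:balance}
\EE K(x,X')=\EE K(X,x')=1\qquad\text{for all }x,x'.
\end{equation}
So $\psi$ is, up to a constant, the potential of entropic transport from the data distribution to itself \cite{janati}. For large $n$, every query receives about $k$ units of weight and every template supplies about $k$, under either budget. The population objective is
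\[
J(R)=\EE[K(X,X')L(Y,Y')].
\]
Gradients are taken over symmetric matrices, with the Frobenius inner product.

\begin{proposition}\label{prop:pop}
The gradient $G=\nabla J(R)$ satisfies $G\succeq0$ and $G=P_UGP_U$. If $R[U]\succeq\diag(\lambda)\succeq0$ in some orthonormal basis of $U$, then in that basis
\begin{equation}\label{eq:lower}
G_{aa}\ge\lambda^{\alpha-e_a}\|f_\alpha\|^2\qquad\text{whenever }\alpha_a\ge1.
\end{equation}
\end{proposition}

\begin{proof}
In an eigenbasis of $R$, with eigenvalues $t_1,\dots,t_d$, Mehler's formula gives $K=\sum_\alpha t^\alpha h_\alpha(x)h_\alpha(x')$. Let $\partial_v^*=\langle v,x\rangle-\partial_v$ be the Gaussian adjoint of $\partial_v$. The derivative of a Gaussian density in an off-diagonal covariance is its mixed second derivative in the two corresponding variables. Hence the derivative of $K$ in the direction $(vw^\top+wv^\top)/2$ is
\begin{equation}\label{eq:kdot}
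\dot K=\frac12\sum_\alpha t^\alpha\big[\partial_v^*h_\alpha(x)\,\partial_w^*h_\alpha(x')+\partial_w^*h_\alpha(x)\,\partial_v^*h_\alpha(x')\big],
\end{equation}
with convergence in $L^2$. Writing $g_\alpha(v)=\EE[f\,\partial_v^*h_\alpha]$, we obtain
\begin{equation}\label{eq:G}
v^\top Gw=\sum_\alpha t^\alpha\langle g_\alpha(v),g_\alpha(w)\rangle.
\end{equation}
Thus $G\succeq0$. Since $J$ depends only on $R[U]$, we have $G=P_UGP_U$, and we may apply \eqref{eq:G} inside $U$.

In basis-free form, this reads $v^\top Gv=\sum_{m\ge0}\langle g^{(m)},R[U]^{\otimes m}g^{(m)}\rangle$. Here $g^{(m)}$ is the tensor of degree-$m$ Hermite coefficients of the distribution $\partial_vf$, which does not depend on $R$. Tensor powers preserve the order on positive semidefinite matrices. So replacing $R[U]$ by $\diag(\lambda)$ can only decrease $G_{aa}$. In the resulting sum, keep the single term $g_{\alpha-e_a}(e_a)=\sqrt{\alpha_a}f_\alpha$.
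\end{proof}

\section{Efficient Implementation}\label{sec:impl}

\noindent{\bf Forward Pass.} We compute the $n^2$ scores \eqref{eq:score} and solve the monotone scalar equation in \eqref{eq:soft}, with $N=n^2$ and $m=nk$.

\noindent{\bf Backward Pass.} Put $\kappa=m/N$. If the scores have derivatives $S_e$, implicit differentiation of \eqref{eq:soft} shows that $m^{-1}\sum_eA_eL_e$ has derivative
\begin{equation}\label{eq:back}
\avg_e\,p_e(L_e-\bar L)S_e,\qquad p_e=\frac{A_e(1-A_e)}{\kappa},\qquad \bar L=\frac{\sum_ep_eL_e}{\sum_ep_e}.
\end{equation}
Let $\clip$ move the eigenvalues of a symmetric matrix to the nearest points of $[\rho,b]$. This is the Frobenius projection onto $\{\rho I\preceq R\preceq bI\}$. A step of Algorithm~\ref{alg} takes $O(n^2d+nd^2+d^3)$ operations besides the scalar equation.

\begin{algorithm}[h]
\caption{End-to-end $k$-NN training}\label{alg}
\begin{algorithmic}
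\REQUIRE batch size $n$, neighbors $k$, number of steps $T$, tolerance $\delta$
\STATE $\rho=\delta/\sqrt d$, \quad $\eta=\delta^2n/(kdT)$, \quad $R_0=\rho I$
\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh minibatch and form \eqref{eq:obj} with score \eqref{eq:score} and a shared budget
\STATE $R_{t+1}=\clip\big(R_t+\eta\nabla\widehat J(R_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The signal in the gradient can be as small as $\rho^{\ell-1}$. The following expansion, proved in Appendix~\ref{app:grad}, shows that all noise of order $n^{-1/2}$ is multiplied by $G^{1/2}$.

\begin{lemma}\label{lem:noise}
Let $0\preceq R\preceq bI$, $\|R\|_\F\le\sqrt r$ and $1\le k<n$. There are random matrices $\Xi,\Delta$ and an event $\Omega$ with $\PP(\Omega^c)\le Ck/n$ such that
\[
\nabla\widehat J(R)=G+G^{1/2}\Xi+\Xi^\top G^{1/2}+\Delta,
\]
and, for all fixed unit vectors $v,w$,
\[
\EE\|\Xi w\|^2\le r/n,\qquad \EE[(v^\top\Delta w)^2\mathbf 1_\Omega]\le Ck^2/n^2.
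\]
Moreover, $\|G\|\le1$.
\end{lemma}

\section{$k$-NN for Multi-Index Models}\label{sec:multi}

\begin{theorem}\label{thm:main}
For every link there is a constant $C$ with the following property. Let $0<\delta\le1/100$, $k\ge1$,
\[
T\ge C\log(d/\delta),\qquad n\ge C\,kT\,\delta^{-\ell}d^{\ell/2}.
\]
With probability at least $1-C\delta$, Algorithm~\ref{alg} satisfies
\[
\|R_T-bP_U\|_\F\le C\sqrt\delta,\qquad \|\widehat P-P_U\|\le\frac C\delta\sqrt{\frac{kTd}{n}},
\]
where $\widehat P$ projects onto the eigenspace of $R_T$ with eigenvalue $b$.
\end{theorem}

For fixed $k$ and $\delta$, a total of $2nT=O(d^{\ell/2}\log^2d)$ samples suffices. The exponent matches the low-degree lower bound of \cite{dlb}. The link enters only through the requirement that $n$ and $T$ be large enough.

The proof is in Appendix~\ref{app:main}. The exponent comes from two constraints. The $d^2$ noise entries have Frobenius norm about $d/n$, which permits a step size of about $n/d$. A new direction of weight $\rho\approx d^{-1/2}$ grows when $\eta\rho^{\ell-1}\gg\rho$. Together these require $n\gg d^{\ell/2}$. Steps this large may rotate the learned directions, so we do not follow them individually. We show instead that $\det R_t[U]$ grows by a factor of at least $4$ at every step until all of $U$ is learned.

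Because the first bound is in Frobenius norm, the metric can be used for prediction as it stands.

\begin{corollary}\label{cor:pred}
Suppose there are finitely many classes, and let $\varepsilon>0$. There are $\delta,N,k'$, depending only on the link and $\varepsilon$, such that the following holds under the conditions of Theorem~\ref{thm:main}. The ordinary $k'$-NN majority vote, with metric $Q_T=R_T(I-R_T^2)^{-1}$ and $N$ fresh templates, has expected error at most the Bayes error plus $\varepsilon$.
\end{corollary}

\begin{proof}
By universal consistency in $\RR^r$ \cite{stone}, choose $N,k'$ so that the rule with metric $P_U$ has excess error at most $\varepsilon/2$. Put $W=Q_T-\frac b{1-b^2}P_U$. The map $R\mapsto Q$ is $2$-Lipschitz in Frobenius norm on our domain, so $\|W\|_\F\le C\sqrt\delta$ with probability at least $1-C\delta$.

Given $W$, each $(X-X'_j)^\top W(X-X'_j)$ has mean $2\tr W$ and variance $8\|W\|_\F^2$. The common mean does not affect the ranking. The $N$ numbers $\|P_U(X-X'_j)\|^2$ are almost surely distinct, and their joint law does not depend on $d$. For small $\delta$, the two metrics therefore give the same ranking with probability at least $1-\varepsilon/2$.
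\end{proof}

\section{$k$-NN for Juntas}\label{sec:junta}

Now let $X$ be uniform on $\{\pm1\}^d$, and let the label depend on a minimal set $U$ of $r$ coordinates. Write $f(x)=\sum_{I\subseteq U}f_I\prod_{a\in I}x_a$ and define
\[
\ell^\star=\max_{V\subsetneq U}\min\{|I\setminus V|:\ I\not\subseteq V,\ f_I\ne0\},\qquad \ell=\max(2,\ell^\star).
\]
By symmetry the hypercube has no hubs. We use the plain score $-\frac12\sum_aw_a(x_a-x'_a)^2$ and the per-query budget of \cite{xie}. Starting from $w=(\rho,\dots,\rho)$, we run gradient ascent on \eqref{eq:obj} with fresh minibatches and project onto $[\rho,b]^d$. Here $\rho=\delta/\sqrt d$ and $\eta=\delta^2n/(k\sqrt d\,T)$.

\begin{theorem}\label{thm:junta}
For every link there is a constant $C$ with the following property. Let $0<\delta\le1/100$, $k\ge1$, $T\ge C\log(d/\delta)$ and $n\ge CkT\delta^{-\ell}d^{(\ell-1)/2}$. With probability at least $1-C\delta$, the weights after $T$ steps satisfy
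\[
w_a=b\quad\text{for all }a\in U,\qquad \sum_{a\notin U}w_a^2\le4\delta^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:junta}. For fixed $k$ and $\delta$, training uses $\widetilde O(d^{(\ell-1)/2})$ samples and $\widetilde O(n^2dT)=\widetilde O(d^\ell)$ operations. For $\ell^\star\ge2$, the latter has the same exponent as the statistical query complexity \cite{joshi}. For binary labels, it is the running time conjectured in \cite{abbe} for stochastic gradient training of neural networks.

\section{Related Work}\label{sec:related}

The agreement objective goes back to neighbourhood components analysis \cite{nca}. Its top-$k$ versions are due to \cite{plotz,grover,xie}, and new operators continue to appear \cite{dp}. Statistical analyses of nearest neighbor tuning concern risk estimation \cite{celisse}, the choice of $k$ \cite{azadkia}, or generalization of a learned metric \cite{touza}. They do not show that an optimizer finds a good metric. Our two modifications have empirical precedents in additive hubness corrections \cite{csls} and batch-level top-$k$ selection \cite{batch}.

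The closest theoretical work is \cite{dlb}. The exponent, the lower bound, and the idea of averaging over pairs of examples with a label kernel are theirs. Their estimator extracts one group of directions at a time from a Hermite tensor of a chosen order. Theorem~\ref{thm:main} does not improve their sample bound. It shows that gradient training of a predictor reaches that bound without constructing those estimators.

Among gradient methods, online training of single-index models is governed by the information exponent \cite{bgj}, and smoothing improves the dependence on it \cite{smooth}. Reusing data helps when the generative exponent is at most two \cite{lee,arnaboldi}. A modified gradient method attains the generative exponent for single-index models \cite{chen}. For several indices, there are results for particular staircase links \cite{abbe}, for a few large steps \cite{giant}, and for nondegenerate links with nearly linear sample size \cite{zhang}. Population gradient flow for general links is analyzed in \cite{bietti}, using the Gaussian correlation operators that also underlie Proposition~\ref{prop:pop}.

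Gradient methods on pairwise kernel objectives are known to recover main effects and hierarchical interactions \cite{liuruan,ruan}. These are the closest precedents for Theorem~\ref{thm:junta}. Finally, \eqref{eq:G} is a smoothed gradient outer product, a matrix used for dimension reduction and metric learning in \cite{hristache,trivedi}.

\section{Discussion}

\noindent{\bf The role of smoothing.} In \cite{xie}, regularization eases optimization at the price of bias. Our theorems use a strongly regularized operator, whose typical weights are of order $k/n$. It is far from hard top-$k$, and the same proofs apply to softmax weights. In this regime all $n^2$ pairs contribute to the gradient, which produces the $1/n$ noise in Lemma~\ref{lem:noise}. Corollary~\ref{cor:pred} shows that the large bias during training is compatible with accurate hard prediction afterwards.

\noindent{\bf Limitations.} We treat linear feature maps, fresh minibatches, and two input distributions. The step size grows polynomially with $d$ when $\ell\ge3$, and the constants can be large. The exponent in Theorem~\ref{thm:main} is optimal in the low-degree framework, which is evidence of hardness rather than an unconditional lower bound. Proposition~\ref{prop:bad} motivates the potential $\psi$, but we do not know whether the shared budget is needed.

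\appendix

\section{Theoretical Guarantees}\label{app:main}

We first make the leap condition uniform over bases.

\begin{lemma}\label{lem:leap}
The exponent $\ell^\star$ is finite. There are $D$ and $\gamma>0$, depending only on the link, such that for every orthonormal basis of $U$ and every $0\le j<r$, some $\alpha$ satisfies
\[
|\alpha|\le D,\qquad 1\le|\alpha|_{>j}\le\ell^\star,\qquad \|f_\alpha\|^2\ge\gamma.
\]
\end{lemma}

\begin{proof}
Fix $j$. Each $f_\alpha$ is a continuous function of the basis, which ranges over the compact group $O(r)$. By minimality of $U$, the open sets $\{f_\alpha\ne0\}$ with $|\alpha|_{>j}\ge1$ cover $O(r)$. A finite subcover for each $j$ shows that $\ell^\star<\infty$. The sets with $1\le|\alpha|_{>j}\le\ell^\star$ still cover $O(r)$. Over a finite subcover of these, $\max_\alpha\|f_\alpha\|^2$ is continuous and positive, so it has a positive minimum.
\end{proof}

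The next lemma describes one projected step. It is deterministic and puts no upper bound on the step size.

\begin{lemma}\label{lem:step}
Let $\rho I\preceq R\preceq bI$ and $G=\nabla J(R)$. Suppose that a symmetric matrix $\widetilde R$ and a step size $\eta$ satisfy
\begin{equation}\label{eq:step}
\widetilde R\succeq R+\frac\eta2G-\rho I-bP_\perp,\qquad
\eta\rho^{\ell-2}>\frac{24}\gamma\Big(\frac{8\cdot4^r}{b}\Big)^D.
\end{equation}
Let $R'=\clip(\widetilde R)$, let $P$ be the spectral projector of $\widetilde R$ for $[b,\infty)$, and let $B=P[U]$. Then:
\begin{itemize}
\item[(a)] $R'[U]\succeq R[U]/4$;
\item[(b)] if $R'[U]\preceq4^rR[U]$, then every eigenvalue of $B$ exceeds $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $q(x)=x^\top R'x$. For $u\in U$, put $u_1=Pu$ and $u_2=u-u_1$. Then
\[
q(u)=b\|u_1\|^2+q(u_2),\qquad u_2^\top\widetilde Ru_2\le q(u_2),\qquad \rho\|u_2\|^2\le q(u_2).
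\]
Also $P_\perp u_2=-P_\perp u_1$. Hence \eqref{eq:step} gives
\begin{equation}\label{eq:key}
u_2^\top Ru_2+\frac\eta2u_2^\top Gu_2\le2q(u_2)+b\|u_1\|^2=2q(u)-b\|u_1\|^2.
\end{equation}
It follows that $u^\top Ru\le2b\|u_1\|^2+2u_2^\top Ru_2\le4q(u)$, which is (a).

For (b), let $V\subseteq U$ be spanned by the eigenvectors of $B$ with eigenvalue above $1/2$. Let $W=U\cap V^\perp$, and suppose that $W\ne\{0\}$. We will bound $G$ on $W$ from both sides. Note that $R'\succeq bP$, so $R'[U]\succeq bB$.

\emph{Upper bound.} Given $v\in W$, let $u\in W$ solve $(I-B)u=v$. Since $\beta^2/(1-\beta)^2\le2\beta$ on $[0,1/2]$, we have $\|u-v\|^2\le2v^\top Bv$. Therefore
\[
q(u)\le2q(v)+2b\|u-v\|^2\le6q(v).
\]
For this $u$ we have $P_Uu_2=v$. Since $G=P_UGP_U$, \eqref{eq:key} yields
\begin{equation}\label{eq:upper}
\eta\,v^\top Gv\le24\,q(v)\qquad\text{for all }v\in W.
\end{equation}

\emph{Lower bound.} For $v\in W$ and $z\in V$, we have $b\|z\|^2\le2q(v+z)$. Hence
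\begin{equation}\label{eq:block}
q(v)+b\|z\|^2\le2q(v+z)+3b\|z\|^2\le8q(v+z).
\end{equation}
Take an orthonormal basis of $V$, followed by an orthonormal eigenbasis of $R'[W]$. Let $j=\dim V$. Set $\lambda_a=b$ for $a\le j$, and let $\lambda_a\in[\rho,b]$ be the eigenvalues of $R'[W]$ for $a>j$. By \eqref{eq:block} and the hypothesis of (b),
\[
R[U]\succeq(8\cdot4^r)^{-1}\diag(\lambda).
\]
Take $\alpha$ from Lemma~\ref{lem:leap}. Among the indices $a>j$ with $\alpha_a\ge1$, choose one with the smallest $\lambda_a$. The monomial $\lambda^{\alpha-e_a}$ has at most $\ell-1$ factors with index above $j$, each at least $\lambda_a$. Thus \eqref{eq:lower} gives
\[
G_{aa}\ge\gamma\Big(\frac b{8\cdot4^r}\Big)^D\lambda_a^{\ell-1}.
\]
By \eqref{eq:upper}, $\eta G_{aa}\le24\lambda_a$. Since $\lambda_a\ge\rho$ and $\ell\ge2$, this contradicts \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
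We have $\eta\rho^{\ell-2}=\delta^\ell n/(kTd^{\ell/2})$. So the second condition in \eqref{eq:step} holds for large $C$, and $\eta\ge C$.

\emph{Step 1: the noise.} Call step $t$ \emph{regular} if $\|R_t[U^\perp]\|_\F\le3\delta$. In that case $\|R_t\|_\F\le3\delta+2b\sqrt r\le\sqrt r$, and Lemma~\ref{lem:noise} applies conditionally on the past. At a regular step put
\[
a_t=\eta\big(\|\Xi\|_\F^2+\|\Delta\|_\F\big)\mathbf 1_\Omega,\qquad
c_t=\eta\big(\|\Xi P_U\|_\F^2+\|\Delta P_U\|_\F\big)\mathbf 1_\Omega.
\]
At other steps put $a_t=c_t=0$. Summing the bounds of Lemma~\ref{lem:noise} over orthonormal bases gives
\[
\EE a_t\le\frac{C\eta kd}n=\frac{C\delta^2}T,\qquad
\EE c_t\le\frac{C\eta k\sqrt d}n=\frac{C\delta\rho}T.
\]
Also $kT/n\le\delta$. By Markov's inequality and a union bound, with probability at least $1-C\delta$, the event $\Omega$ occurs at every regular step and
\[
\sum_ta_t\le\delta,\qquad \sum_tc_t\le\rho/4.
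\]
We work on this event.

\emph{Step 2: irrelevant directions stay small.} At a regular step, put $F=\sqrt\eta\,(G^{1/2}+\Xi)$. The matrix before clipping is
\[
\widetilde R=R_t+F^\top F+\eta(\Delta-\Xi^\top\Xi).
\]
The last term has Frobenius norm at most $a_t$. Since $\clip$ is nonexpansive, $R_{t+1}$ is within Frobenius distance $a_t$ of $R^\circ=\clip(R_t+F^\top F)$.

As $R_t+F^\top F\succeq\rho I$, clipping it only lowers eigenvalues. So $0\preceq R^\circ\preceq R_t+F^\top F$. Moreover, $FP_\perp=\sqrt\eta\,\Xi P_\perp$. The Frobenius norm is monotone on positive semidefinite matrices, and therefore
\[
\|R_{t+1}[U^\perp]\|_\F\le\|R_t[U^\perp]\|_\F+\eta\|\Xi\|_\F^2+a_t\le\|R_t[U^\perp]\|_\F+2a_t.
\]
Initially this norm is at most $\delta$. By induction, every step is regular and $\|R_T[U^\perp]\|_\F\le3\delta$.

\emph{Step 3: all relevant directions are learned.} For every $x$,
\[
x^\top\widetilde Rx\ge x^\top R_tx+\frac\eta2x^\top Gx-2\eta\|\Xi x\|^2-\eta|x^\top\Delta x|.
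\]
Splitting $x=P_Ux+P_\perp x$ gives
\begin{align*}
\|\Xi x\|^2&\le2\|\Xi P_U\|^2\|x\|^2+2\|\Xi\|^2\|P_\perp x\|^2,\\
|x^\top\Delta x|&\le2\|\Delta P_U\|\,\|x\|^2+\|\Delta\|\,\|P_\perp x\|^2.
\end{align*}
The two error terms thus total at most $4c_t\|x\|^2+4a_t\|P_\perp x\|^2$. Since $4c_t\le\rho$ and $4a_t\le b$, Lemma~\ref{lem:step} applies at every step.

Call a step \emph{complete} if all eigenvalues of its matrix $B$ exceed $1/2$. At an incomplete step, the eigenvalues of $R_t[U]^{-1}R_{t+1}[U]$ are at least $1/4$, and one exceeds $4^r$. So $\det R_t[U]$ grows by a factor of at least $4$. This determinant lies in $[\rho^r,1]$, so one of the first $\lfloor r\log_4(1/\rho)\rfloor+1$ steps is complete.

After a complete step, $R_{t+1}[U]\succeq bB\succeq(b/2)I$. The next step then satisfies the hypothesis of Lemma~\ref{lem:step}(b), so it is also complete. In particular, the last two steps are complete.

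\emph{Step 4: accuracy.} At the last step $P=\widehat P$, and completeness gives $\operatorname{rank}\widehat P\ge r$. From $R_T\succeq b\widehat P$ and Step 2,
\[
\|P_\perp\widehat P\|^2\le3\delta/b<1.
\]
Hence $\operatorname{rank}\widehat P=r$ and $B\succeq(1-3\delta/b)I$. This gives $(b-3\delta)I\preceq R_T[U]\preceq bI$. Since $R_T\succeq0$, we also have $\|P_UR_TP_\perp\|^2\le3b\delta$, and this block has rank at most $r$. Together with Step 2, these bounds give $\|R_T-bP_U\|_\F\le C\sqrt\delta$.

Finally, $R_{T-1}[U]\succeq(b/2)I$. Apply Lemma~\ref{lem:leap} with $j=r-1$ and an arbitrary last basis vector. By \eqref{eq:lower}, the last gradient satisfies $G\succeq\gamma(b/2)^DP_U$. Also
\[
\|\widetilde R-\eta G\|\le b+2\sqrt{\eta\delta}+\delta\le\sqrt\eta.
\]
As $\widehat P$ projects onto the top $r$ eigenvectors of $\widetilde R$, the Davis--Kahan theorem gives $\|\widehat P-P_U\|\le C/\sqrt\eta$. This is the second claim.
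\end{proof}

\section{The Expansion of the Minibatch Gradient}\label{app:grad}

We first compare SOFT top-$k$ with exponential weights. Adding a constant to all scores does not change \eqref{eq:soft}, so these weights may be normalized freely.

\begin{lemma}\label{lem:soft}
In \eqref{eq:soft} and \eqref{eq:back}, let $K_e$ be proportional to $\exp(s_e)$, and put $\mu_j=\avg_eK_e^j$. Suppose that
\begin{equation}\label{eq:omega}
|\mu_1-1|\le1/2,\qquad \kappa\mu_2\le1/16.
\end{equation}
Then both $A_e/\kappa$ and $p_e$ are within $32\kappa(\mu_2K_e+K_e^2)$ of $K_e/\mu_1$.
\end{lemma}

\begin{proof}
We have $A_e=\theta K_e/(1+\theta K_e)$, where $\theta>0$ solves $\avg_eA_e=\kappa$. This average increases with $\theta$ and lies in $[\theta\mu_1-\theta^2\mu_2,\theta\mu_1]$. By \eqref{eq:omega}, it is at least $\kappa$ at $\theta=2\kappa/\mu_1$. Thus $\theta\le4\kappa$, and
\[
0\le\frac\theta\kappa-\frac1{\mu_1}\le\frac{\theta^2\mu_2}{\kappa\mu_1}\le32\kappa\mu_2.
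\]
The two quantities in the lemma equal $(\theta/\kappa)K_e(1+\theta K_e)^{-i}$ for $i=1,2$. It remains to use $0\le1-(1+\theta K_e)^{-i}\le2\theta K_e$.
\end{proof}

We also use a standard moment bound. For $p\in\{2,4\}$, an average of $n$ independent copies of a centered variable $h$ has $L^p$ norm at most $C\|h\|_p/\sqrt n$. Call $h(z,z')$ \emph{degenerate} if its mean in each argument is zero for every value of the other. Applying the bound to the queries and then to the templates gives
\begin{equation}\label{eq:deg}
\|\avg_{i,j}h(Z_i,Z'_j)\|_p\le C\|h\|_p/n\qquad\text{for degenerate }h,
\end{equation}
where $Z_i=(X_i,Y_i)$ and $Z'_j=(X'_j,Y'_j)$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix unit vectors $v,w$, and differentiate in the direction $(vw^\top+wv^\top)/2$. We use the scores $\log K$, whose derivative is $S=\dot K/K$.

\emph{Moments.} Put $x_\pm=(x\pm x')/\sqrt2$. Then
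\[
\log K=\frac12\sum_\pm\Big[x_\pm^\top\big(I-(I\pm R)^{-1}\big)x_\pm-\log\det(I\pm R)\Big].
\]
So $S$ is a quadratic polynomial, with bounded coefficients, in four Gaussian variables of bounded variance. Hence $\|S\|_8\le C$. Gaussian integration in an eigenbasis of $R$ gives
\[
\EE K^8=\prod_a(1-t_a^2)^{-7/2}(1-49t_a^2)^{-1/2}\le\exp(C\|R\|_\F^2)\le C.
\]

\emph{Removing the normalization.} Let $\Omega$ be the event \eqref{eq:omega}, with $\kappa=k/n$. By \eqref{eq:balance}, both $K-1$ and $\dot K$ are degenerate. Thus
\[
\|\mu_1-1\|_4\le C/n,\qquad \|\avg\dot K\|_2\le C/n,\qquad \|\mu_2\|_4\le\|K\|_8^2\le C.
\]
In particular, $\PP(\Omega^c)\le Ck/n$. By \eqref{eq:back},
\[
v^\top\nabla\widehat J\,w=\avg(\dot KL)-\bar L\avg\dot K+\avg\big[(p-K)(L-\bar L)S\big],
\]
where $L,\bar L\in[0,1]$. On $\Omega$, Lemma~\ref{lem:soft} bounds the last term in absolute value by
\[
\big(2|\mu_1-1|+32\kappa\mu_2\big)\avg(K|S|)+32\kappa\avg(K^2|S|).
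\]
By H\"older's inequality, this has $L^2$ norm at most $Ck/n$. So $\big(v^\top\nabla\widehat J\,w-\avg(\dot KL)\big)\mathbf 1_\Omega$ has $L^2$ norm at most $Ck/n$.

\emph{The first-order fluctuation.} In the notation of \eqref{eq:G}, put $m_v=\sum_\alpha t^\alpha g_\alpha(v)h_\alpha$. For $z=(x,y)$, define the matrix $M(z)$ by
\[
v^\top M(z)w=\langle\phi(y),\partial_w^*m_v(x)\rangle.
\]
Then $\EE M(Z)=G$. By \eqref{eq:kdot}, the mean of $\dot KL$ given either argument $z$ is $\frac12v^\top(M(z)+M(z)^\top)w$. Let $\bar M$ be the average of $M$ over all $2n$ examples. Subtracting the two conditional means from $\dot KL$ and adding its mean leaves a degenerate kernel. By \eqref{eq:deg},
\[
\big\|\avg(\dot KL)-v^\top\big[G+(\bar M-G)+(\bar M-G)^\top\big]w\big\|_2\le C/n.
\]

For a unit vector $w$, we have $\EE\|\partial_w^*m\|^2=\EE\|m\|^2+\EE\|\partial_wm\|^2$. Since $(j+1)b^j\le1$ for every integer $j\ge0$, it follows for every $v$ that
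\begin{equation}\label{eq:self}
\EE(v^\top M(Z)w)^2\le\sum_\alpha(|\alpha|+1)\,t^{2\alpha}\|g_\alpha(v)\|^2\le v^\top Gv.
\end{equation}
Taking $v=w$ shows that $\|G\|\le1$. Taking $v\in\ker G$ shows that the range of $M(Z)$ lies almost surely in the range of $G$.

Define $\Xi=(G^{1/2})^\dagger(\bar M-G)$, where $\dagger$ denotes the pseudoinverse. Then $G^{1/2}\Xi=\bar M-G$. The vector $\Xi w$ lies in the range of $G$, which has dimension at most $r$. By \eqref{eq:self}, each of its coordinates in an orthonormal basis of that range has second moment at most $1/(2n)$. Hence $\EE\|\Xi w\|^2\le r/n$. The remainder $\Delta$ consists of the terms bounded above.
\end{proof}

\section{The Hypercube}\label{app:junta}

Put $t_a=\tanh w_a$ and $K(x,x')=\prod_a(1+t_ax_ax'_a)$. This is proportional to the exponential of the score and satisfies \eqref{eq:balance}. Its moments obey $\EE K^p\le\exp(p^2\|w\|^2/2)$ for $p\ge1$. The operator $\mathcal Tg(x)=\EE[K(x,X')g(X')]$ multiplies the Fourier coefficient of a set $I$ by $t^I=\prod_{a\in I}t_a$. So $J=\EE[KL]$ has partial derivatives
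\begin{equation}\label{eq:cube}
G_a=\frac{\partial J}{\partial w_a}=(1-t_a^2)\sum_{I\ni a}\|f_I\|^2\,t^{I\setminus\{a\}}.
\end{equation}

\begin{lemma}\label{lem:cube}
Let $w\in(0,b]^d$, $\|w\|\le\sqrt r$ and $1\le k<n$. With a per-query budget,
\[
\frac{\partial\widehat J}{\partial w_a}=G_a+\sqrt{G_a}\,\xi_a+\Delta_a,\qquad \EE\xi_a^2\le\frac Cn,\qquad \EE\Delta_a^2\le\frac{Ck^2}{n^2}.
\]
\end{lemma}

\begin{proof}
Let a dot denote $\partial/\partial w_a$, so that $S=\dot K/K=x_ax'_a-t_a$. Fix a query $z=(x,y)$. Its contribution is \eqref{eq:back}, with averages over the templates. As a function of the weights $p$, this expression has partial derivatives $(L_j-\bar L)(S_j-\bar S)/n$, where $\bar S$ is the weighted mean of $S$. These are at most $2/n$ in absolute value.

By Lemma~\ref{lem:soft}, replacing $p_j$ by $K_j/\mu_1$ changes the contribution by at most $C\kappa\mu_2$ on the event \eqref{eq:omega}. The complement has probability at most $C\kappa^2$, by the fourth moment of $\mu_1-1$ and the second moment of $\mu_2$. Both versions are bounded by $2$. Up to an $L^2$ error $Ck/n$, the contribution is therefore
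\[
\Phi(M)=\frac{M_4}{M_1}-\frac{M_2M_3}{M_1^2},\qquad M=\avg_j\,(K,\ KL,\ KS,\ KLS).
\]
Put $u(z)=\langle\phi(y),\mathcal Tf(x)\rangle$. The conditional mean of $M$ is the bounded vector $M^0=(1,u,0,\dot u)$. The function $\Phi$ is bounded on the possible values of $M$, and has bounded second derivatives within distance $1/2$ of $M^0$. So its linearization at $M^0$ has error at most $C\|M-M^0\|^2$, which is at most $C/n$ in $L^2$. That linearization is $\avg_j\dot h(z,Z'_j)$, where
\[
h(z,z')=u(z)+K(x,x')\big(L(y,y')-u(z)\big).
\]

Now average over the queries. By \eqref{eq:deg}, the degenerate part of $\dot h$ contributes at most $C/n$ in $L^2$. The mean of $\dot h$ is $G_a$. Its two conditional means are the derivatives of
\[
u(z)\qquad\text{and}\qquad J+u(z')-\mathcal T\langle f,\mathcal Tf\rangle(x').
\]
The last term is the sum, over $I,I'\subseteq U$, of $\langle f_I,f_{I'}\rangle\,t^{I\cup I'}t^{I'\setminus I}$ times a character. The derivative of this monomial vanishes unless $a\in I\cup I'$, and is then at most $2t^{(I\cup I')\setminus\{a\}}$. Since $\|f_I\|\le1$, both conditional means of $\dot h$ are bounded in absolute value by
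\[
C\sum_{I\ni a}\|f_I\|\,t^{I\setminus\{a\}}\le C\sqrt{G_a}.
\]
Their centered sample averages form the term $\sqrt{G_a}\,\xi_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Call a step regular if the weights outside $U$ have Euclidean norm at most $2\delta$. Lemma~\ref{lem:cube} applies at such a step. By Markov's inequality, with probability at least $1-C\delta$, the sums over regular steps satisfy
\[
\eta\sum_{\rm steps}\|\Delta\|\le\delta,\qquad \eta\sum_{\rm steps}\sum_{a\in U}\big(\xi_a^2+|\Delta_a|\big)\le\rho/2.
\]
Outside $U$ we have $G_a=0$, so those weights move by a total distance of at most $\delta$. Their initial norm is at most $\delta$. By induction all steps are regular, and the second claim of the theorem holds.

Consider a step from $w$ to $w'$, and let $V=\{a\in U:w'_a=b\}$. For $a\in U\setminus V$, the inequality $\sqrt{G_a}|\xi_a|\le(G_a+\xi_a^2)/2$ gives
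\begin{equation}\label{eq:cubestep}
w'_a\ge w_a-\frac\rho2+\frac\eta2G_a\ge\frac{w_a}2+\frac\eta2G_a.
\end{equation}
In particular, $w'_a\ge w_a/2$ for all $a\in U$.

Suppose that $V\ne U$ and that $w'_a\le4^rw_a$ for all $a\in U$. Choose $I$ with $f_I\ne0$ and $1\le|I\setminus V|\le\ell$. Choose $a\in I\setminus V$ with the smallest $w'_a$. By \eqref{eq:cube}, $G_a\ge c(w'_a)^{\ell-1}$. Then \eqref{eq:cubestep} forces $\eta\rho^{\ell-2}\le2/c$. But $\eta\rho^{\ell-2}=\delta^\ell n/(kTd^{(\ell-1)/2})$, so this is impossible for large $C$.

Hence, at each step, either $V=U$ or $\prod_{a\in U}w_a$ grows by a factor of at least $4^r2^{1-r}\ge4$. The product lies in $[\rho^r,1]$, so $V=U$ within $\lfloor r\log_4(1/\rho)\rfloor+1$ steps. From then on $w'_a\le b=w_a$ on $U$, and the preceding paragraph shows that $V=U$ at every later step.
\end{proof}

\end{document}
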